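\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ELBO}{\mathcal{L}}
\newcommand{\hELBO}{\widehat{\mathcal{L}}}
\newcommand{\KL}{D_{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ix}{x^{(i)}}
\newcommand{\iy}{y^{(i)}}

\title{A short proof of the lower bound for the ELBO\\
of the Bernoulli Variational Autoencoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sicks, Korn and Schwaar bound the training objective of a variational
autoencoder for binary data from below by an objective of probabilistic PCA.
We give a short proof of their result. One pointwise comparison of two joint
densities yields the bound, its maximum over the encoder and the unique optimal
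encoder distributions. The proof needs no differentiation, no matrix
decomposition and no identity for inverses or determinants.
\end{abstract}

\section{Introduction}

The Variational Autoencoder (VAE) of \citet{Kingma} fits a latent variable
model by maximizing the evidence lower bound (ELBO). Its encoder assigns to each
observation a distribution on a latent space $\R^\kappa$, and its decoder assigns
to each latent point a distribution on the observations.

For data in $\{0,1\}^d$, the usual decoder consists of independent Bernoulli
variables with sigmoid probabilities. The ELBO of this Bernoulli VAE involves
intractable integrals, even when the logits are affine in the latent variable.
For that case, \citet[Proposition 1]{Sicks2020} find a lower bound whose maximum
over the encoder is, up to a constant, a log-likelihood of probabilistic
principal component analysis (pPCA). They base an initialization and a rule for
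choosing $\kappa$ on it.

We prove their proposition in three steps:
\begin{enumerate}
\item The Bernoulli decoder dominates a fixed multiple of a Gaussian decoder.
\item The Gaussian model factors into its marginal and its posterior, and both
can be read off.
\item Taking logarithms, the marginal becomes the claimed closed form. The
encoder appears only in a Kullback--Leibler (KL) divergence from the posterior.
\end{enumerate}

The closest earlier work, besides the original paper and its sequel
\citep{Sicks2021}, is that of \citet{Jaakkola}, \citet{Khan} and \citet{Lucas}.
Each of our ingredients is classical. Our contribution is to arrange them so
that the calculations in the existing proofs are no longer needed.

Section \ref{sec:background} attributes the ingredients and compares the proofs.
Section \ref{sec:theory} states the result, and section \ref{sec:conclusion}
notes two extensions. The complete proof is in appendix \ref{app:proof}.

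\section{Background and related work}\label{sec:background}

Two lines of work meet in the proof: quadratic bounds for the logistic
likelihood and the theory of linear Gaussian models.

\subsection{Related work: Logistic bounds}

We use the familiar inequality $\cosh s\le e^{s^2/2}$. It is the case of tangent
point zero in the bounds of both \citet{Bohning} and \citet{Jaakkola}; see
\citet{Anceschi} for a recent account. \citet{Tipping1998} applies the
Jaakkola--Jordan bound to the latent variable model considered here, and
\citet{Khan} use a bound of fixed curvature for factor analysis. The idea of
reading such a bound as a Gaussian likelihood for transformed data appears in
\citet{Khan}, \citet[Chapter 21]{Murphy} and \citet[Algorithm 1]{Durante}.

\subsection{Related work: Linear Gaussian autoencoders}

The marginal and the posterior of pPCA are given by \citet{Tipping1999}.
\citet{Dai} show that a Gaussian VAE with affine decoder reduces to pPCA.
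\citet{Lucas} explain this by observing that the encoder can reproduce the exact
posterior, so that the ELBO becomes the log-likelihood. Our third step applies
their observation to an auxiliary Gaussian model.

\subsection{Comparison of the proofs}

\citet{Sicks2020} expand the log-likelihood to second order and determine the
sign of the remainder from the third derivative. They evaluate the expected
quadratic and the Gaussian KL divergence. They then optimize the encoder
covariance with a lemma on $\operatorname{tr}(B\Gamma^{-1})+\log|\Gamma|$,
optimize the encoder mean, and substitute both. Finally they reach the closed
form through a singular value decomposition and a determinant identity.
\citet{Sicks2021} treat exponential dispersion families by the same plan of
expanding, optimizing and substituting.

A shorter route can be extracted from \citet{Jaakkola}, who integrate the
exponential of the quadratic bound against the prior. In the notation of section
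\ref{sec:theory}, the logarithm of this integral for one observation is
\[
-d\log 2+y^Tb-\tfrac18\|b\|^2
+\tfrac12\hat\mu^T\hat\Sigma^{-1}\hat\mu+\tfrac12\log|\hat\Sigma| .
\]
This is written in terms of the $\kappa\times\kappa$ matrix $\hat\Sigma$,
whereas the proposition concerns a $d\times d$ matrix $C$. Passing from one to
the other still takes the Woodbury identity, Sylvester's determinant identity
and a regrouping of terms.

The proof below saves work in the following places:
\begin{itemize}
\item A termwise comparison of two power series replaces the Taylor remainder.
\item No expectation under the encoder is evaluated, not even the Gaussian KL
divergence.
\item Mean and covariance are optimized together by $\KL\ge0$. The original proof
also uses this fact, inside its lemma for the covariance.
\item Nothing is converted from dimension $\kappa$ to dimension $d$. The matrix
$C$ arises as the covariance of a sum of two independent vectors, and the optimal
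encoder is never substituted into a formula.
\end{itemize}

\section{Theoretical results}\label{sec:theory}

We fix the model, state the proposition together with an explicit form of the
bound, and then explain its constants.

\subsection{Setting and lower bound}

Consider data $x^{(1)},\dots,x^{(N)}\in\{0,1\}^d$ and decoder parameters
$\theta=(W,b)$ with $W\in\R^{d\times\kappa}$ and $b\in\R^d$. No relation between
$d$ and $\kappa$ and no condition on the rank of $W$ is required. The prior
$p(z)$ is the density of $\Nor(0,I_\kappa)$. With $\sigma(s)=1/(1+e^{-s})$, the
decoder is
\[
P_\theta(x|z)=\prod_{j=1}^d\sigma(t_j)^{x_j}\bigl(1-\sigma(t_j)\bigr)^{1-x_j},
\qquad t=Wz+b .
\]
The encoder $q_\phi(\cdot|\ix)$ is the density of
$\Nor(\mu^{(i)},\Sigma^{(i)})$, where
\[
\mu^{(i)}=f_1(\ix,\phi),\qquad
\Sigma^{(i)}=S^{(i)}{S^{(i)}}^T\succ0,\qquad S^{(i)}=f_2(\ix,\phi).
\]
As in \citet{Sicks2020}, the family $(f_1,f_2)$ is arbitrary provided that it
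includes the affine maps. We only use that $\phi$ can be chosen to make $f_1$ a
given affine map and $f_2$ a given constant invertible matrix. The average ELBO is
\begin{equation}\label{eq:elbo}
\ELBO(\phi,\theta)=\frac1N\sum_{i=1}^N\Bigl(
\E_{Z\sim q_\phi(\cdot|\ix)}\bigl[\log P_\theta(\ix|Z)\bigr]
-\KL\bigl(q_\phi(\cdot|\ix)\,\|\,p\bigr)\Bigr).
\end{equation}
Writing $\one=(1,\dots,1)^T\in\R^d$, we put
\[
\iy=\ix-\tfrac12\one,\qquad C=4I_d+WW^T,\qquad
\hat\Sigma=\bigl(I_\kappa+\tfrac14W^TW\bigr)^{-1},\qquad
\hat\mu^{(i)}=\hat\Sigma W^T\bigl(\iy-\tfrac14b\bigr).
\]

\begin{prop}[Sicks, Korn and Schwaar]\label{prop:main}
For all $W$ and $b$, the average ELBO has a lower bound $\hELBO(\phi,W,b)$ whose
maximum over $\phi$ is attained and equals
\begin{equation}\label{eq:closed}
\hELBO(W,b)=-\frac1{2N}\sum_{i=1}^N(4\iy-b)^TC^{-1}(4\iy-b)
-\frac12\log|C|+\frac d2 .
\end{equation}
Explicitly, for every $\phi$,
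\begin{equation}\label{eq:bound}
\ELBO(\phi,\theta)\ \ge\ \hELBO(\phi,W,b):=\hELBO(W,b)-\frac1N\sum_{i=1}^N
\KL\bigl(q_\phi(\cdot|\ix)\,\|\,\Nor(\hat\mu^{(i)},\hat\Sigma)\bigr).
\end{equation}
\end{prop}

Appendix \ref{app:proof} contains the proof. Although it is written differently,
$\hELBO(\phi,W,b)$ coincides with the bound of \citet{Sicks2020} for every
$\phi$ (appendix \ref{app:same}). Their Corollary 1 is therefore contained in
\eqref{eq:bound} as well:

\begin{corollary}\label{cor:opt}
An encoder maximizes $\hELBO(\phi,W,b)$ if and only if
$\mu^{(i)}=\hat\mu^{(i)}$ and $\Sigma^{(i)}=\hat\Sigma$ for $i=1,\dots,N$.
\end{corollary}

\subsection{Origin of the constants}

Every quantity above belongs to the pPCA model $U=WZ+b+2\varepsilon$, with $Z$
and $\varepsilon$ independent and standard normal. The matrix $C$ is the
covariance of $U$, and $\Nor(\hat\mu^{(i)},\hat\Sigma)$ is the law of $Z$ given
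$U=4\iy$. The two decoders are compared with the factor $(2\pi e)^{d/2}$. Its
part $(2\pi)^{d/2}$ cancels against the normalization of the density of $U$, and
its part $e^{d/2}$ gives the term $d/2$ in \eqref{eq:closed}.

\section{Conclusion and possible extensions}\label{sec:conclusion}

The proposition is the logarithm of the pointwise inequality \eqref{eq:key}
below, averaged under the encoder. Two extensions are visible from this form.
First, \eqref{eq:key} does not involve the encoder. Hence \eqref{eq:bound} holds
for all encoder densities with finite second moments and finite entropy, and none
of them raises the bound above \eqref{eq:closed}. Second, binary data enter only
through $y_j^2=1/4$. For data in $[0,1]^d$ with the cross entropy loss, the same
proof gives the proposition with $d/2$ replaced by $\frac2N\sum_i\|\iy\|^2$.

\appendix
\section{Supplementary Material}

\subsection{Proof of proposition \ref{prop:main} and corollary \ref{cor:opt}}
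\label{app:proof}

We use two textbook facts. A sum of independent Gaussian vectors is Gaussian,
and their means and covariances add. For probability densities $q$ and $\hat q$,
we have $\KL(q\|\hat q)\ge0$, with equality exactly when $q=\hat q$ almost
everywhere (apply $\log r\le r-1$ to $r=\hat q/q$).

\begin{proof}
Fix an observation, drop the index $i$, and write $q=q_\phi(\cdot|x)$. Let
$n(\,\cdot\,;m,V)$ be the density of $\Nor(m,V)$.

\emph{Step 1.} Since $(2k)!\ge2^kk!$, comparing power series gives
$\cosh s\le e^{s^2/2}$. With $t=Wz+b$ and $y_j^2=1/4$, it follows that
\begin{equation}\label{eq:decoder}
P_\theta(x|z)=\prod_{j=1}^d\frac{e^{y_jt_j}}{2\cosh(t_j/2)}
\ \ge\ \prod_{j=1}^d\frac{e^{y_jt_j-t_j^2/8}}{2}
=\prod_{j=1}^d\frac{\sqrt e}{2}\,e^{-(4y_j-t_j)^2/8}
=(2\pi e)^{d/2}\,n(4y;t,4I_d).
\end{equation}

\emph{Step 2.} The function $n(u;Wz+b,4I_d)\,p(z)$ is the joint density of
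$U=WZ+b+2\varepsilon$ and $Z$, where $Z$ and $\varepsilon$ are independent and
standard normal. As $U\sim\Nor(b,C)$, its integral over $z$ is $n(u;b,C)$. This
holds for every $u$, both sides being continuous. Hence
\[
\hat q(z):=\frac{n(4y;Wz+b,4I_d)\,p(z)}{n(4y;b,C)}
\ \propto\ \exp\Bigl(z^TW^T\bigl(y-\tfrac14b\bigr)
-\tfrac12z^T\bigl(I_\kappa+\tfrac14W^TW\bigr)z\Bigr)
\]
is a probability density. The exponent is
$z^T\hat\Sigma^{-1}\hat\mu-\frac12z^T\hat\Sigma^{-1}z$, so
$\hat q=n(\,\cdot\,;\hat\mu,\hat\Sigma)$. Multiplying \eqref{eq:decoder} by
$p(z)$ gives
\begin{equation}\label{eq:key}
P_\theta(x|z)\,p(z)\ \ge\ (2\pi e)^{d/2}\,n(4y;b,C)\,\hat q(z)
\qquad\text{for all }z\in\R^\kappa .
\end{equation}

\emph{Step 3.} Divide \eqref{eq:key} by $q(z)$, take logarithms and integrate
against $q$. All logarithms grow at most quadratically in $z$, so the integrals
are finite, and
\[
\E_q\bigl[\log P_\theta(x|Z)\bigr]-\KL(q\|p)\ \ge\
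-\frac12(4y-b)^TC^{-1}(4y-b)-\frac12\log|C|+\frac d2-\KL(q\|\hat q).
\]
Averaging over the observations gives \eqref{eq:bound}. The divergences in
\eqref{eq:bound} are nonnegative, and they all vanish exactly when
$\mu^{(i)}=\hat\mu^{(i)}$ and $\Sigma^{(i)}=\hat\Sigma$ for every $i$. A single
admissible encoder achieves this, namely the affine map
$f_1(x)=\hat\Sigma W^T(x-\frac12\one-\frac14b)$ with the constant
$f_2=\hat\Sigma^{1/2}$. So the maximum is attained and equals \eqref{eq:closed}.
\end{proof}

\subsection{Agreement with the Taylor bound}\label{app:same}

This remark is not needed for the proof. \citet{Sicks2020} write
$\log P_\theta(x|z)=x^Tt+\sum_j\log(1-\sigma(t_j))$ and define their bound by
replacing $\log(1-\sigma(t_j))$ with $-\log2-t_j/2-t_j^2/8$. That is, they
replace $\log P_\theta(x|z)$ in \eqref{eq:elbo} with
\[
\sum_{j=1}^d\Bigl(y_jt_j-\frac{t_j^2}{8}-\log2\Bigr),
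\]
which is the logarithm of the second product in \eqref{eq:decoder}. From that
product to the right-hand side of \eqref{eq:bound}, every step is an equality.
The two bounds are thus the same function of $(\phi,W,b)$.

\end{document}
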